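# Learning Times of Interval Observers under Uniform Measurement Noise: Jumps at √2 and √3 at a Scalar Equilibrium, and a Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval observers for partially known systems return guaranteed upper and lower bounds on an unknown Lipschitz map, learned from states that are themselves measured with noise. We determine how fast the gap between these bounds can close when there is no process noise and the measurement noise is independent and uniform on a known box. For a scalar system resting at an equilibrium, with prior Lipschitz constant $L$, the least possible expected gap at the equilibrium after $k$ samples is $\Theta(1/k)$ for $L\le\sqrt2$, $\Theta(k^{-1/3})$ for $\sqrt2<L\le\sqrt3$, and $\exp(-\Theta(\sqrt{\log k}))$ for $\sqrt3<L<2$.

We then treat nonlinear systems of any dimension on a compact domain, with open-loop inputs, $L$-Lipschitz augmented dynamics, and a state that is a Lipschitz function of $\nu$ consecutive noise-free outputs. The expected number of steps at which the gap along the trajectory exceeds $\epsilon$ is polynomial in $1/\epsilon$ if $L\le1$, and at most $\exp(O(\log^2(1/\epsilon)))$ if $L<2^{1/\nu}$. For every $\nu$ and every $1<L<2^{1/\nu}$, an example attains the latter order. The lower bounds hold for every observer that is correct for all admissible noise. The upper bounds concern the exact set-membership estimate, without regard to computational cost.

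## I. Introduction

*Motivation.* The state and model interval observer (SMIO) of Khajenejad, Jin and Yong [1] uses its own state intervals as training data for an unknown part $h$ of the dynamics. Lemma 1 of [1] states that the resulting bounds $\underline h_k\le h\le\overline h_k$ tighten monotonically. It does not say how quickly, or whether they meet. We ask how far this statement can be improved by any observer that offers the same guarantee.

*Literature review.* Guaranteed Lipschitz bounds come from set-membership identification [3]. They were adapted to noisy regressors in [4] and built into observers in [1], [2]. The later design [2] adds gain synthesis, but its statement on model improvement is again monotonicity.

Rates are known when the regressors are exact and the noise is random and approaches its bounds. This covers linear regression [5], linear dynamics, with rate $\tilde O(1/k)$ under uniform noise [6], analytic dynamics [7], and Lipschitz interpolation, with polynomial rates [8]. For parametric models with noisy regressors, see the computational framework in [9].

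Deterministic dynamics under observation noise has also been studied in statistics [10]. The closest idea to ours is due to McGoff and Nobel [11]. They prove consistency of least squares for model families of zero entropy, and show that families of positive entropy can track the noise. Their results are asymptotic and concern point estimates.

Our scalar arguments use two standard tools of interval dynamics: invariant intervals in the absence of a horseshoe, and the growth of intervals under tent maps [12], [13]. The numbers $\log\sqrt2$ and $\log\sqrt3$ are known there as the infimal entropies of transitive maps and of mixing, non-exact maps [13], [14], although we do not use those theorems. Comparing expansion with one bit per sample is the idea behind data-rate theorems [15].

*Contributions.* We assume uniform measurement noise and no process noise.

First, for a scalar system at rest, we find the order of the optimal rate for every $L<2$ (Theorem 1). With an exact regressor the rate would be $1/k$ for all $L$. With a noisy regressor it drops to $k^{-1/3}$ once $L>\sqrt2$, and it is slower than every power of $k$ once $L>\sqrt3$.

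Second, we consider strongly observable systems of index $\nu$ on compact domains, with open-loop inputs and $L<2^{1/\nu}$. Their worst-case learning time is polynomial for $L\le1$ and $\exp(\Theta(\log^2(1/\epsilon)))$ for $L>1$ (Theorem 2).

Thus the polynomial rates of [5]–[8] do not extend to simultaneous state and model estimation, even if the true model is $h\equiv0$.

## II. Preliminaries

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $\operatorname{conv}$ the convex hull. The positive constants $c,C$ may change between occurrences. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the system class, including $L$, but not on $\epsilon$ or $k$. The *halves* of an interval containing $0$ are its nonnegative and nonpositive parts.

**Proposition 1.** *If nonempty sets satisfy $\phi_t(S_t)\supseteq S_{t+1}$ for $0\le t<k$, there is a sequence with $d_{t+1}=\phi_t(d_t)$ and $d_t\in S_t$ up to time $k$.*

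This follows by choosing preimages backward from any point of $S_k$.

**Proposition 2** [16]**.** *A uniformly bounded, uniformly Lipschitz family of maps on a bounded subset of a Euclidean space contains, for small $\sigma$, a $\sigma$-net in the supremum norm with at most $\exp(\sigma^{-C})$ elements.*

## III. Problem Formulation

***System Assumptions.*** We consider the system of [1] with additive measurement noise and without process noise:
$$x_{k+1}=f(z_k,u_k),\qquad d_{k+1}=h(z_k,u_k),\qquad y_k=g(z_k,u_k)+v_k. \tag{1}$$
Here $z_k=(x_k,d_k)\in\mathcal Z\subset\mathbb R^{n+p}$, $u_k\in\mathcal U\subset\mathbb R^m$ and $v_k\in[-1,1]^l$. The maps $f,g$ are known, and $h$ belongs to a known class $\mathcal H$ that is closed under uniform limits. Write $F_h=(f,h)$ and $\zeta_k=(z_k,u_k)$. A *solution of* $h'$ is a sequence in $\mathcal Z$ with $z'_{t+1}=F_{h'}(z'_t,u_t)$.

**Assumption 1.** $\mathcal Z$ and $\mathcal U$ are compact, and $g$ is Lipschitz. For each $h'\in\mathcal H$, the map $F_{h'}$ sends $\mathcal Z\times\mathcal U$ into $\mathcal Z$, is $L$-Lipschitz in $z$, and is $L_u$-Lipschitz in $u$.

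**Assumption 2** (Strong Observability of Index $\nu$)**.** Solutions $z',z''$ of any two members of $\mathcal H$, under any common input, satisfy
$$\|z'_t-z''_t\|\le\kappa\max_{0\le i<\nu}\|g(z'_{t+i},u_{t+i})-g(z''_{t+i},u_{t+i})\|_\infty .$$

**Assumption 3.** The initial state and the inputs are deterministic, and the $v_k$ are independent and uniform on $[-1,1]^l$.

We enlarge $\kappa\ge1$ so that it also bounds the Lipschitz constant of $g$ and the diameter of its range. Assumption 3 is used only to measure performance. Correctness is required for all noise sequences, as in [1].

**Definition 1** (Correctness)**.** An observer that computes $\underline h_k,\overline h_k$ from the data up to time $k$ is *correct* if $\underline h_k\le h\le\overline h_k$ for every $h\in\mathcal H$, every $z_0\in\mathcal Z$ and every noise sequence in $[-1,1]^l$.

**Problem 1.** Determine how fast $\overline h_k(\zeta_k)-\underline h_k(\zeta_k)$ can tend to zero for a correct observer.

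## IV. Limits of Model Learning

### A. The Tightest Model Estimate

Call $h'\in\mathcal H$ *consistent* at time $k$ if it has a solution with $\|y_t-g(z'_t,u_t)\|_\infty\le1$ for all $t\le k$. Let $\mathcal H_k$ be the set of consistent models. Each of them could have produced the data, so a correct observer must enclose all of them. Conversely, the pointwise infimum and supremum over $\mathcal H_k$ are correct bounds (cf. [3]). The least possible gap and the associated *learning time* are therefore
$$\Gamma_k=\sup_{h',h''\in\mathcal H_k}\|h'(\zeta_k)-h''(\zeta_k)\|_\infty,\qquad \tau(\epsilon)=\#\{k\ge0:\Gamma_k>\epsilon\}.$$

### B. Exact Rates at a Scalar Equilibrium

The simplest instance of (1) is
$$d_{k+1}=h(d_k),\qquad y_k=d_k+v_k, \tag{2}$$
where $\mathcal H$ consists of all $L$-Lipschitz self-maps of $[-2,2]$. The system is *at rest* if $d_0=0=h(0)$, which the observer does not know. Then $y_k=v_k$, and $\Gamma_k$ is the remaining uncertainty about $h(0)$.

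For $0<R\le1$, call a time $t$ *$R$-critical* if $|v_t|>1-R$. This has probability $R$. A sequence $d'_t$ satisfies $|v_t-d'_t|\le1$ whenever
$$|d'_t|\le R\ \text{ at all times},\qquad d'_tv_t\ge0\ \text{ at all $R$-critical times}. \tag{3}$$
A false model therefore survives as long as one of its small orbits can match the signs of the critical samples.

The first lemma limits the sign patterns available when $L\le\sqrt3$. A *run* of a sequence is a maximal block of consecutive times with the same strict sign.

**Lemma 1** (Traps)**.** *Let $L\in\{\sqrt2,\sqrt3\}$, and let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz with $\psi(0)=0$. Suppose that the orbit $\xi_{t+1}=\psi(\xi_t)$ takes both a positive and a negative value at times $\ge T$. Call a run long if it has at least $L^2$ elements. Each long run that ends before $T$ can be assigned a number $b>0$ such that:*

1. *$|\xi_t|>b/2$ at all times up to the first time of the run;*
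2. *$|\xi_t|\le3b/2$ from the last time of the run up to $T$;*
3. *if three such runs of the same sign have numbers $b_1,b_2,b_3$, in chronological order, then $b_3\le0.96\,b_1$.*

So long runs push the orbit permanently to smaller scales. The next definition describes maps whose orbits can climb back.

**Definition 2** (Ladder)**.** A *ladder of slope $\ell$* consists of constants $\mu>1$ and $\vartheta>0$, an integer $P\ge1$, and, for each $i\in\mathbb Z$,

- an $\ell$-Lipschitz map $\psi_i=\psi_{i+P}$ of $\mathbb R$ with $\psi_i(0)=0$;
- an interval $J_i$ with $0\in J_i\subseteq[-\mu^i/\vartheta,\mu^i/\vartheta]$.

With $A_i^\pm=\{d\in J_i:\pm d\ge\vartheta\mu^i\}$, these must satisfy
$$\operatorname{conv}\psi_i(A_i^+\cup A_i^-)\supseteq J_{i+1},\qquad \operatorname{conv}\psi_i(A_i^\pm)\supseteq J_{i+1-P}. \tag{4}$$
The ladder is *autonomous* if all the $\psi_i$ coincide.

**Lemma 2** (Existence of Ladders)**.** *There is a ladder of every slope $\ell>1$, and an autonomous ladder of every slope $\ell>\sqrt3$.*

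**Lemma 3** (Survival)**.** *Given a ladder of slope $\ell<L$, define the $L$-Lipschitz maps*
$$\phi_t(d)=\psi_t(d)+\max\{0,\,2\epsilon-(L-\ell)|d|\},$$
*so that $\phi_t(0)=2\epsilon$. Let the $v_t$ be independent and uniform on $[-1,1]$. For small $\epsilon$, with probability at least $1/2$, some orbit $d'_{t+1}=\phi_t(d'_t)$ satisfies (3) with $R=\sqrt\epsilon$ up to time $\exp(c\log^2(1/\epsilon))$.*

These lemmas lead to the first main result.

**Theorem 1** (Rates at Rest)**.** *For the system (2) at rest, under Assumption 3, the following hold as $\epsilon\to0$ and $k\to\infty$.*

| Prior constant | $\mathbb E\,\tau(\epsilon)$ | $\mathbb E\,\Gamma_k$ |
|---|---|---|
| $0\le L\le\sqrt2$ | $\Theta(\epsilon^{-1})$ | $\Theta(k^{-1})$ |
| $\sqrt2<L\le\sqrt3$ | $\Theta(\epsilon^{-3})$ | $\Theta(k^{-1/3})$ |
| $\sqrt3<L<2$ | $\exp(\Theta(\log^2(1/\epsilon)))$ | $\exp(-\Theta(\sqrt{\log k}))$ |

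There is no rate to determine for $L\ge2$. The map $1-2|d|$ sends each half of $[-1,1]$ onto $[-1,1]$, so it is never refuted, by (3) and Proposition 1.

**Remark 1.** Theorem 1 also shows the room for improving SMIO. Run SMIO on (2) at rest from the interval $[-2,2]$. Its learning step adds an offset of $2L$ times the width of a past interval to the upper function. We subtract the offset in the lower function, as in [2, (8)]. If $L\ge1/2$ and all past widths are at least $2$, the learned bounds contain $[-2,2]$. The next interval is then $[y_k-1,y_k+1]$, again of width $2$. Hence SMIO never improves on the prior bounds on $h$ for $L\ge1/2$, although the rate $1/k$ is attainable up to $L=\sqrt2$.

### C. Partially Known Systems

Lemma 1 depends on the order of the real line. For general systems, we show instead that suitable noise brings together all surviving solutions of a given model. A solution is *$\delta$-consistent* on a set of times if $\|y_t-g(z'_t,u_t)\|_\infty\le1+\delta$ there.

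**Lemma 4** (Synchronization)**.** *Let Assumptions 1–3 hold with $L<2^{1/\nu}$. For small $\rho>0$ there are an integer $W$ and numbers $\delta\in[\rho^3,\rho]$ and $q>0$ with the following property. For each $h'\in\mathcal H$ and $k\ge W$, with probability at least $q$, any two solutions of $h'$ that start at time $k-W$ and are $\delta$-consistent on $[k-W,k)$ are within $\rho$ of each other at time $k$. Moreover:*

1. *if $L\le1$, then $W\le C\rho^{-2}$ and $q=1/2$;*
2. *if $L>1$, then $W\le C\log(1/\rho)$ and $q\ge\exp(-C\log^2(1/\rho))$.*

**Theorem 2** (Worst-Case Learning Time)**.** *Let Assumptions 1–3 hold and let $\epsilon$ be small.*

1. *If $L\le1$, then $\mathbb E\,\tau(\epsilon)\le\epsilon^{-C}$.*
2. *If $1<L<2^{1/\nu}$, then $\mathbb E\,\tau(\epsilon)\le\exp(C\log^2(1/\epsilon))$.*
3. *For every $\nu\ge1$ and $1<L<2^{1/\nu}$, there is a system satisfying these assumptions, with linear $f$ and $g$, one output, a periodic input and true model $h\equiv0$, for which $\mathbb E\,\tau(\epsilon)\ge\exp(c\log^2(1/\epsilon))$.*

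*The bounds in 1 and 2 are uniform over the true model, the initial state and the input sequence.*

**Remark 2.** No excitation condition is needed, because the gap is evaluated along the trajectory. Some restriction on process noise is needed. If $h$ may depend on an unmeasured argument $w$, as [1] allows, then $h'(d,w)=L(w-w_0)$ reproduces the data of $h\equiv0$ by taking $w\equiv w_0$. The gap then stays bounded away from zero for every $L>0$.

## V. Illustrative Example

Consider (2) at rest with $L=3/2$. Measure $d$ in units of a small number $\eta$, and take the false model
$$\phi(d)=32-\tfrac32|d+18|\quad\text{on }[-43,32],\qquad\phi(0)=5 .$$
A sample at the upper noise bound leaves the states $[0,32]$, which are mapped onto $[-43,5]$. A sample at the lower bound leaves $[-43,0]$, which is mapped onto $[-5.5,32]$. Both images contain both signs, so the model also survives a second extreme sample. A stretch of ordinary samples then restores the whole interval.

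Two consecutive samples at the lower bound leave only $[-5.5,0]$, whose image is $[5,13.25]$. A third one refutes the model. Three consecutive samples within $O(\eta)$ of the lower bound take time of order $\eta^{-3}$ to appear. By Theorem 1, no model with $L\le\sqrt3$ and the same error at $0$ lasts longer in order of magnitude.

To see the role of $\sqrt3$, let $\psi(\xi)=-L\xi$ for $\xi\le0$ and $\psi(\xi)=-L\operatorname{dist}(\xi,\{0,1\})$ for $\xi\ge0$. A slightly deeper fold at $1$ would let an orbit repeat a sign. For $L=\sqrt3$, the orbit $\frac12,-\frac{\sqrt3}2,\frac32,-\frac{\sqrt3}2,\dots$ stays at the scale of the fold. For $L=1.8$, the orbit $0.5,-0.9,1.62,-1.116,2.0088,\dots$ escapes. An autonomous ladder places such folds at infinitely many scales.

## VI. Conclusion

Under uniform measurement noise and without process noise, the speed of guaranteed model learning depends discontinuously on the prior Lipschitz constant. At a scalar equilibrium it jumps at $\sqrt2$ and $\sqrt3$. Over the strongly observable systems of Section III, the worst case changes from polynomial to quasi-polynomial at $L=1$. We have not matched the constants in the quasi-polynomial exponents, and we do not know whether an efficient recursive observer attains these rates.

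## Appendix: Constructions and Proofs

### A. Proof of Lemma 1

*Step 1: within a run, the orbit moves toward $0$.* Suppose $0<\xi<\psi(\xi)$. Let $a$ be the largest fixed point in $[0,\xi]$, and let $w$ be the smallest point above $\xi$ with $\psi(w)=a$. On $[a,w]$ we have
$$a\le\psi\le a+L(w-a)/2\le w,$$
so $[a,w]$ is invariant. If $w$ does not exist, then $[a,\infty)$ is invariant. In either case the orbit of $\xi$ never becomes negative. The same argument applies on the negative side, and an orbit that reaches a fixed point stays there.

Since both signs occur at times $\ge T$, it follows that for $t\le T$,
$$\xi_t\ne0,\qquad\text{and}\qquad \xi_t\xi_{t+1}>0\ \Rightarrow\ |\xi_{t+1}|<|\xi_t|. \tag{5}$$

*Step 2: each zero of $\psi$ creates a trap.* Let $\psi(b)=0$ with $b>0$, and put $K_b=[-Lb/2,\,L^2b/2]$. Since $L^2\le3$, each point of $[0,L^2b/2]$ is within $b/2$ of $0$ or of $b$. Its image therefore lies in $[-Lb/2,Lb/2]\subseteq K_b$. If $\xi_t\in[-Lb/2,0)$ and $t\le T$, then $\xi_t<\xi_{t+1}\le L^2b/2$, by (5) and the Lipschitz bound. So the orbit cannot leave $K_b$ up to time $T$.

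*Step 3: long runs enter new traps.* By symmetry, consider a positive long run with last time $t<T$. By (5), $\xi_{t-1}>\xi_t>0>\xi_{t+1}$. Hence $\psi$ has a zero $b\in(\xi_t,\xi_{t-1})$, which we assign to the run. Since $\xi_t\in K_b$, Step 2 gives claim 2.

If $L=\sqrt2$, then $\xi_{t-1}>b$ lies outside $K_b$. If $L=\sqrt3$, then $\xi_{t-2}>\xi_{t-1}>b$ and $\xi_{t-1}\le\sqrt3(\xi_{t-2}-b)$. Thus
$$\xi_{t-2}>(1+1/\sqrt3)\,b>1.57\,b, \tag{6}$$
which lies outside $K_b$. In both cases Step 2 shows that all earlier values lie outside $K_b\supseteq[-b/2,b/2]$. This gives claim 1.

For $L=\sqrt3$, claim 2 and (6) give $1.57b_3<1.5b_1$. For $L=\sqrt2$, let $t_1<t_2<t_3$ be the last times of the three runs. Step 2 gives $b_{i+1}<\xi_{t_{i+1}-1}\le b_i$. Also, $\xi_{t_2}$ is positive and lies outside $K_{b_3}$. Therefore
$$b_3<\xi_{t_2}\le\sqrt2\,(\xi_{t_2-1}-b_2)\le\sqrt2\,(b_1-b_3),$$
so $b_3<0.59b_1$. Claim 3 follows in both cases. ∎

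### B. Proof of Lemma 2

*Slope $\ell>1$.* Choose $1<\mu<\ell$, and then $P$ with $\mu(\mu^P+1)/(\mu^P-1)\le\ell$. Let $\psi_t$ be odd, with
$$\psi_t(\mu^i)=(-1)^{\lfloor i/P\rfloor}\mu^{i+1}\quad\text{for }i\equiv t\pmod P,$$
and linear between consecutive nodes. Its slopes have modulus $\mu(\mu^P+1)/(\mu^P-1)$. Take $J_i=[-\mu^i,\mu^i]$ and $\vartheta=\mu^{-P}$. The values of $\psi_i$ at $\pm\mu^i$ and $\pm\mu^{i-P}$ give (4).

*Slope $\ell>\sqrt3$.* Since $\ell^2>3$, there is $\beta\in(0,1)$ with $2\ell/(\ell^2-1)+3\beta<\ell$. For a large odd integer $Q$, define, for all $i\in\mathbb Z$,
$$\gamma_0=1,\qquad \gamma_{i+1}=\begin{cases}\beta\gamma_i,&Q\mid i,\\ \ell\gamma_i,&Q\nmid i,\end{cases}\qquad r_i=\sum_{j\ge1}\gamma_{i-2j}.$$
For $j\ge1$ we have $\gamma_{-j}=\ell^{-j}(\ell/\beta)^{\lfloor j/Q\rfloor}$, which is at most $\ell^{-j/2}$ when $Q$ is large. By dominated convergence, $r_1\to\ell/(\ell^2-1)$ as $Q\to\infty$. Fix $Q$ so that
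$$2r_1+3\beta\le\ell,\qquad \mu:=(\beta\ell^{Q-1})^{1/Q}>1.$$
Increasing $i$ by $Q$ multiplies $\gamma_i$ and $r_i$ by $\mu^Q$. So both are within constant factors of $\mu^i$.

Put $a_i=(-1)^ir_i$. The segment $I_i$ between $a_i$ and $a_{i+2}$ has length $\gamma_i$, and these segments tile $\mathbb R\setminus\{0\}$. Set $\psi(0)=0$ and $\psi(a_i)=a_{i+1}$, and define $\psi$ on $I_i$ as follows.

- If $Q\nmid i$, let $\psi$ be linear. Its slope has modulus $\gamma_{i+1}/\gamma_i=\ell$.
- If $Q\mid i$, let $\psi$ move at constant speed from $a_{i+1}$ to $(-1)^i\beta\gamma_i$ and then to $a_{i+3}$. Call such a segment a *fold*. The distance travelled is $r_{i+1}+r_{i+3}+2\beta\gamma_i=(2r_1+3\beta)\gamma_i\le\ell\gamma_i$.

Thus $\psi$ is $\ell$-Lipschitz. Let $J_i=\operatorname{conv}\{a_i,a_{i+1}\}$. Its endpoints are mapped to those of $J_{i+1}$.

Since $Q$ is odd, $[i-2Q-1,\,i-2]$ contains two multiples of $Q$ of opposite parity. So each half of $J_i$ contains a fold that lies at distance at least $c\mu^i$ from $0$ and whose image contains $[-c\mu^i,c\mu^i]$. Taking $\vartheta$ small and $P$ large gives (4). ∎

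### C. Proof of Lemma 3

Let $i^*$ be the least multiple of $P$ with $\vartheta\mu^{i^*}\ge2\epsilon/(L-\ell)$. For $i\ge i^*$, the maps $\phi_i$ and $\psi_i$ agree on $A_i^\pm$. By (4) and the intermediate value theorem, $\phi_i(J_i)\supseteq J_{i+1}$, and the image of either half of $J_i$ contains $J_{i+1-P}$.

Let $M$ be the largest integer with $\mu^{i^*+2PM}/\vartheta\le\sqrt\epsilon$. Then $M=\Theta(\log(1/\epsilon))$. Divide time into blocks of length $PM$. A block contains more than $M$ times that are $\sqrt\epsilon$-critical with probability at most
$$2^{PM}\epsilon^{M/2}\le\exp(-c\log^2(1/\epsilon)).$$
After decreasing $c$, with probability at least $1/2$ this happens in none of the first $\lceil\exp(c\log^2(1/\epsilon))\rceil$ blocks.

On that event, mark exactly $M$ times in each block, including all the critical ones. Start from $i_0=i^*+PM$. Set $i_{t+1}=i_t+1-P$ if $t$ is marked, and $i_{t+1}=i_t+1$ otherwise. Then $i_t\equiv t\pmod P$, the index returns to $i_0$ after each block, and $i^*\le i_t\le i^*+2PM$.

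At unmarked times let $S_t=J_{i_t}$. At marked times let $S_t$ be the half of $J_{i_t}$ with the sign of $v_t$. Then $\phi_t(S_t)\supseteq S_{t+1}$, and Proposition 1 gives an orbit satisfying (3). ∎

### D. Proof of Theorem 1

**Lower bounds.** In each regime we give a model with $\phi(0)=2\epsilon$ that remains consistent for the stated order of time with probability at least $1/2$. Since the true model is also consistent, $\Gamma_k\ge2\epsilon$ throughout that time. This proves the lower bounds in both columns. All maps are clipped to $[-2,2]$, which does not affect the orbits used.

*Case $L\le\sqrt2$.* The constant map $2\epsilon$ is consistent until the first $2\epsilon$-critical time.

*Case $\sqrt3<L<2$.* Apply Lemma 3 to an autonomous ladder of slope $\ell\in(\sqrt3,L)$.

*Case $\sqrt2<L\le\sqrt3$.* The tent map $\Lambda(x)=1-L|x|$ maps $J=[1-L,1]$ onto itself. Let $I\subseteq J$ be a nondegenerate interval. If both $I$ and $\Lambda(I)$ contain $0$, then $\Lambda^2(I)=J$. Otherwise $|\Lambda^2(I)|\ge(L^2/2)|I|$. Hence some iterate of $I$ equals $J$.

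The point $r=1/(1+L)$ is fixed, and its preimage $-r$ is interior to $J$ because $L^2>2$. Choose $\beta>0$ such that the closed $L\beta$-neighborhoods of $\pm r$ lie in $J\setminus\{0\}$. Put
$$\theta=r-\beta,\qquad U=[r-L\beta,\,r+L\beta].$$
To *cut* a set means to keep its part on a prescribed side of $\theta$. Two facts follow.

- A cut of $J$ contains the $\beta$-neighborhood of $r$ or of $-r$. So all its later images contain $U$.
- A cut of $U$ is nondegenerate. So there is $n_0$ such that its images equal $J$ from step $n_0$ on.

Start from $J$, iterate $\Lambda$, and cut at times $t_1<t_2<\cdots$ with $t_{i+2}-t_i\ge2n_0$. We claim that the set just before each cut contains $U$, and that it equals $J$ if the cut is the first or follows a gap of at least $n_0$. For such a gap, this follows by induction from the second fact. After a shorter gap, the previous cut was the first or followed a gap of at least $n_0$. It was therefore applied to $J$, and the first fact applies. So the set never becomes empty.

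Now change coordinates to $d=a(x-\theta)$, where $a(1+L)\beta=2\epsilon$. The resulting map $\phi$ has $\phi(0)=2\epsilon$, and $J$ is carried into $[-R,R]$ with $R=aL=O(\epsilon)$. Cut at the $R$-critical times according to the sign of the noise. By (3), $\phi$ remains consistent until three critical times fall within $2n_0$ steps. The probability that this occurs in $k$ steps is at most $k(2n_0)^2R^3$, which is below $1/2$ for $k\le c\epsilon^{-3}$.

**Upper bounds on $\mathbb E\tau$.** The third regime follows from part 2 of Theorem 2 with $\nu=1$, which is proved independently below. For the first two, enlarging the class lets us assume $L\in\{\sqrt2,\sqrt3\}$. If $\Gamma_k>\epsilon$, some consistent $\phi$ has $|\phi(0)|>\epsilon/2$. By symmetry it suffices to bound the expected time until all models with $\phi(0)>\epsilon/2$ are refuted.

*A schedule that depends only on the noise.* Let $\delta=\epsilon/12$ and $j^*=\lceil\log_2(1/\delta)\rceil$. For $0\le j\le j^*$, call a sample *$j$-low* if $v_t\le-1+2^j\delta$, and *$j$-high* if $v_t\ge1-2^j\delta$. Each event has probability $2^{j-1}\delta$. Define:

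- A *$j$-separator* is a time interval from a $j$-high sample to a later $j$-low sample.
- For $L=\sqrt2$, a *$j$-trigger* is a time interval from one $j$-low sample to another, an odd number of steps later.
- For $L=\sqrt3$, a *$j$-trigger* consists of three consecutive $j$-low samples.

In *stage $j$* we wait for $321$ $j$-separators and $320$ $j$-triggers, disjoint and alternating. Run the stages $j^*,j^*-1,\dots,0$ in this order, and let $T$ be the last time of stage $0$. Then wait for one more $0$-separator.

Stage $j$ has expected length $O((2^j\delta)^{-1})$ for $L=\sqrt2$, and $O((2^j\delta)^{-3})$ for $L=\sqrt3$. So the schedule has expected length $O(\epsilon^{-1})$ or $O(\epsilon^{-3})$, respectively. It remains to show that no model with $\phi(0)>\epsilon/2$ survives it.

*Centering at a fixed point.* Suppose such a $\phi$ survives, with orbit $d'_t$. Extend $\phi$ by constants outside $[-2,2]$, and let $r$ be its smallest positive fixed point. From $\phi(0)\le(1+L)r$ we get $r\ge2\delta$. On $[-\delta,\delta]$ we have $\phi>\epsilon/2-2\delta>\delta$, and on $[0,r]$ we have $\phi(d)\ge d$. Thus
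$$\phi>\delta\quad\text{on }[-\delta,r]. \tag{7}$$
The sequence $\xi_t=r-d'_t$ is an orbit of $\psi(\xi)=r-\phi(r-\xi)$, and $\psi(0)=0$. Consistency gives
$$\xi_t\ge r-2^j\delta\ \text{ at $j$-low samples},\qquad \xi_t\le r+2^j\delta\ \text{ at $j$-high samples}. \tag{8}$$
In particular, $\xi_t\ge r/2$ at $0$-low samples. During a $0$-separator, $d'_t$ starts at or above $-\delta$ and ends at or below $\delta$. By (7), it must exceed $r$ at some time of the separator. So $\xi$ takes both signs in every $0$-separator, and Lemma 1 applies with the above $T$.

*Induction backward in time.* We show, for $j=0,\dots,j^*$, that
$$|\xi_t|>2^{j+2}r\quad\text{at all times up to the start of stage }j. \tag{9}$$
Stage $j$ has three properties:

- $\xi$ is positive at its $j$-low samples;
- $\xi$ takes both signs in each of its separators;
- $|\xi|\ge2^{j-1}r$ at its last time.

For $j=0$ these were just shown. For $j\ge1$, the induction hypothesis gives $|\xi_t|>2^{j+1}r>r+2^j\delta$ throughout stage $j$, and they follow from (8).

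Each trigger of the stage therefore contains $L^2$ consecutive values of one sign. For $L=\sqrt2$, this is because signs cannot alternate between two positive values an odd number of steps apart. No run contains a whole separator. So the stage contains $320$ distinct long runs, all ending before its last time.

By claim 2 of Lemma 1, each of these runs has $b\ge2^jr/3$. At least $160$ of them have the same sign. By claim 3, the first of those has
$$b\ge0.96^{-79}\,2^jr/3>2^{j+3}r.$$
Claim 1 now gives (9).

For $j=j^*$, (9) gives $|\xi_0|>8$. This is impossible, since $r$ and $d'_0$ lie in $[-2,2]$.

**Upper bounds on $\mathbb E\Gamma_k$.** At rest, $\Gamma_k$ is nonincreasing. By Markov's inequality, $n_\epsilon=\lceil2\mathbb E\tau(\epsilon)\rceil+1$ samples leave a gap above $\epsilon$ with probability at most $1/2$. A consistent model is consistent with each segment of the data, and disjoint segments are independent. Hence
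$$\mathbb P(\Gamma_k>\epsilon)\le2^{-\lfloor k/n_\epsilon\rfloor}.$$
Integrating over $0<\epsilon\le4$ gives $O(k^{-1})$ and $O(k^{-1/3})$ in the first two regimes. In the third, take $\epsilon=\exp(-c\sqrt{\log k})$, with $c$ small enough that $n_\epsilon\le\sqrt k$. Then $\mathbb E\Gamma_k\le\epsilon+4\cdot2^{-\lfloor\sqrt k\rfloor}$. ∎

### E. Proof of Lemma 4

Shift time so that the window is $[0,W)$. For a solution $z'$ of $h'$, define the output error $e_t=g(z'_t,u_t)-g(z_t,u_t)$. It does not depend on the noise, and $\|e_t\|_\infty\le\kappa$. The solution is $\delta$-consistent when $\|v_t-e_t\|_\infty\le1+\delta$.

**Case $L\le1$.** Put $\delta=\rho/(8\kappa)$, $M=\lceil\delta^{-2}\rceil$ and $W=2M\nu$. Take a $(\delta/\kappa)$-net of initial states in $\mathcal Z$, with at most $C\delta^{-(n+p)}$ points. The outputs of every solution stay within $\delta$ of those of a solution started on the net.

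At a time with $\|e_t\|_\infty>3\delta$, a given solution is $2\delta$-consistent with probability at most $1-\delta/2$. So, with probability at least $1-C\delta^{-(n+p)}e^{-\delta M/2}\ge1/2$, every $2\delta$-consistent net solution has fewer than $M$ such times. On this event, every $\delta$-consistent solution has $\|e_t\|_\infty>4\delta$ at fewer than $M$ times.

Split the window into $2M$ blocks of length $\nu$. For any two $\delta$-consistent solutions, there is a block on which both errors are at most $4\delta$. By Assumption 2, their states are within $8\kappa\delta=\rho$ at the start of that block. Their distance cannot increase afterward.

**Case $1<L<2^{1/\nu}$.** Put $\lambda=\log_2L$, so that $\nu\lambda<1$. Let $\delta=\rho^3$, $H=\lceil\log_L(\kappa/\delta)\rceil$ and $W=AH$, where the constant integer $A\ge2$ is chosen below. Until then, $C$ does not depend on $A$. For each solution define
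$$\Phi_t=\sum_{j=1}^l\log_2(1+|e_{t,j}|/\delta)\in[0,CH].$$

A solution *follows* a sign array $s\in\{\pm1\}^{W\times l}$ if $s_{t,j}e_{t,j}\ge-2\delta$ for all $t,j$. The event that $s_{t,j}v_{t,j}\ge1-\delta$ for all $t,j$ has probability $q=(\delta/2)^{lW}$. On this event every $\delta$-consistent solution follows $s$. It therefore suffices to find one $s$ whose followers are all within $\rho$ of each other at time $W$.

*Step 1: choice of signs.* For each $0\le a\le W-\nu$, divide the solutions into cells according to the integer array $\mathbf c$ obtained by rounding $(e_{a+i,j}/\delta)_{0\le i<\nu,\,1\le j\le l}$ toward zero. By Assumptions 1 and 2, the errors of two members of a cell differ by at most $2\kappa^2\delta L^{t-a}$ at each time $t\ge a$.

Choose a representative $e^*$ of each nonempty cell. Let $N(a,\mathbf c)$ count the pairs $(t,j)$ with $a\le t<W$ and $|e^*_{t,j}|>4\kappa^2\delta L^{t-a}$. At each such pair, all members of the cell have errors of the same sign and of modulus above $2\delta$. For uniformly random $s$, the cell therefore contains a follower with probability at most $2^{-N(a,\mathbf c)}$.

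Give the cell the weight $w(\mathbf c)=\prod_{i,j}(1+|\mathbf c_{i,j}|)^{-1}$. Since $|\mathbf c_{i,j}|\le\kappa/\delta$, the total weight over all $a$ and $\mathbf c$ is at most $W(CH)^{\nu l}$. By averaging over $s$, we can fix an array for which
$$\sum_{(a,\mathbf c)\text{ containing a follower}}w(\mathbf c)\,2^{N(a,\mathbf c)}\le W(CH)^{\nu l}.$$
Each term obeys the same bound. Taking logarithms shows that every follower satisfies, for every $a$,
$$\#\{(t,j):a\le t<W,\ |e_{t,j}|>6\kappa^2\delta L^{t-a}\}\ \le\ \sum_{i=0}^{\nu-1}\Phi_{a+i}+C\log W. \tag{10}$$

*Step 2: summation over $a$.* Fix $\alpha>0$ with $e^{-\alpha}/\lambda>\nu$, and put $\omega_a=e^{-\alpha(W-a)/H}$. Multiply (10) by $\omega_a$ and sum over $a$.

A pair $(t,j)$ with $t\ge H$ is counted on the left for at least $\lambda^{-1}\log_2(1+|e_{t,j}|/\delta)-C$ values of $a$. These values lie in $[t-H,t]$, so they satisfy $\omega_a\ge e^{-\alpha}\omega_t$. On the right, each $\Phi_t$ has total weight at most $\nu\omega_t$. Since $\sum_{t<W}\omega_t\le H/\alpha$, we obtain
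$$\Big(\frac{e^{-\alpha}}\lambda-\nu\Big)\sum_{t=H}^{W-1}\omega_t\Phi_t\ \le\ \nu\sum_{t=0}^{H-1}\omega_t\Phi_t+CH\log W.$$
Now $\omega_t\le e^{-\alpha(A-1)}$ for $t<H$, and $\omega_t\ge e^{-\alpha}$ for $t\ge W-H$. Hence
$$\sum_{t=W-H}^{W-1}\Phi_t\ \le\ Ce^{-\alpha A}H^2+CH\log(AH)\ \le\ \frac{\lambda H^2}{40\nu}, \tag{11}$$
where we first fix $A$ large and then take $\rho$ small.

*Step 3: two followers come together.* The last $\lfloor H/4\rfloor$ times contain at least $H/(5\nu)$ disjoint blocks of length $\nu$. Given two followers, (11) yields a block on which the sum of all their values $\Phi_t$ is at most $\lambda H/4$. On that block both errors are at most $\delta L^{H/4}$.

By Assumption 2, the two states are within $2\kappa\delta L^{H/4}$ at the start of the block. At time $W$ they are within $2\kappa\delta L^{H/2}\le C\sqrt\delta\le\rho$. Finally, $W=O(\log(1/\rho))$, so $q\ge\exp(-C\log^2(1/\rho))$. ∎

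### F. Proof of Theorem 2

**Parts 1 and 2.** Apply Lemma 4 with $\rho=\epsilon/(48\kappa^2)$.

*One model in one window.* Suppose $k\ge W$ and $\|h'(\zeta_k)-h(\zeta_k)\|\ge\epsilon/4$. Say that the window $[k-W,k+\nu]$ *refutes* $h'$ if no solution of $h'$ started at time $k-W$ is $\delta$-consistent on it. We claim that this has probability at least $q\rho/2$.

Condition on noise values before $k$ for which the conclusion of Lemma 4 holds. If no solution is $\delta$-consistent on $[k-W,k)$, we are done. Otherwise take one such solution $z'$. By Assumptions 1 and 2,
$$\epsilon/4\le L\|z'_k-z_k\|+\|z'_{k+1}-z_{k+1}\|\le3\kappa\max_{k\le t\le k+\nu}\|e_t\|_\infty .$$
So $|e_{t,j}|\ge4\kappa\rho$ for some $t\in[k,k+\nu]$ and some $j$. The error of any other surviving solution differs there by at most $\kappa\max(1,L)^\nu\rho\le2\kappa\rho$. All these errors thus have the same sign and modulus at least $2\rho$.

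With probability $\rho/2$, the sample $v_{t,j}$ lies within $\rho$ of the opposite end of $[-1,1]$. Since $\delta\le\rho$, no solution is then $\delta$-consistent. This proves the claim.

*All models.* Put
$$\sigma=\frac{\delta}{\kappa(W+\nu)\max(1,L)^{W+\nu}}.$$
In both cases of Lemma 4, $\epsilon^C\le\sigma\le\epsilon/8$. By Proposition 2, $\mathcal H$ contains a $\sigma$-net $\mathcal N$ with $\log|\mathcal N|\le\epsilon^{-C}$. If two models are within $\sigma$ of each other, their outputs from a common initial state differ by at most $\delta$ over a window. So a net model within $\sigma$ of a member of $\mathcal H_k$ is not refuted by any window that ends by time $k$.

Partition $\mathcal Z\times\mathcal U$ into at most $\epsilon^{-C}$ regions, on each of which every difference $h'-h$ varies by at most $\epsilon/8$. Fix a region, and call $h'\in\mathcal N$ *wrong* if $\|h'-h\|\ge\epsilon/4$ throughout it.

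If $\zeta_k$ lies in the region and $\Gamma_k>\epsilon$, some member of $\mathcal H_k$ differs from $h$ at $\zeta_k$ by more than $\epsilon/2$. Its net neighbor is then wrong and has not been refuted. Once all wrong models are refuted, the region therefore contributes nothing more to $\tau(\epsilon)$.

The times $k\ge W$ at which the trajectory visits the region are deterministic. Keep every $(W+\nu+1)$-th visit, so that the corresponding windows are disjoint. Some wrong model survives the first $i$ of these windows with probability at most $|\mathcal N|(1-q\rho/2)^i$. Summing the minimum of this bound and $1$ over $i$, and then over the regions, gives
$$\mathbb E\tau(\epsilon)\le W+\epsilon^{-C}(W+\nu+1)\,\frac{1+\log|\mathcal N|}{q\rho}\le\frac{\epsilon^{-C}}{q}.$$
The two bounds on $q$ in Lemma 4 give parts 1 and 2.

**Part 3.** Write $z=(z^1,\dots,z^\nu)$ with $d=z^\nu$, and consider
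$$z^i_{k+1}=Lz^{i+1}_k\quad(i<\nu),\qquad z^\nu_{k+1}=h(z^1_k,u_k),\qquad y_k=z^1_k+v_k$$
on $\mathcal Z=\prod_{i=1}^\nu[-2L^{1-i},2L^{1-i}]$. By Lemma 2, there is a ladder of slope $\ell\in(1,L^\nu)$. Let $P$ be its period, and put $\mathcal U=[0,P-1]$.

Let $\mathcal H$ consist of all functions of $(z^1,u)$ with values in $[-2L^{1-\nu},2L^{1-\nu}]$ that are $L$-Lipschitz in each argument. Then Assumption 1 holds. Assumption 2 follows from $z^i_k=L^{1-i}z^1_{k+i-1}$. Take $h\equiv0$, $z_0=0$ and $u_k=\lfloor k/\nu\rfloor\bmod P$.

Let $\phi_t$ be the maps of Lemma 3, with $L^\nu$ in place of $L$, clipped to $[-\sqrt\epsilon,\sqrt\epsilon]$. Define $h'(\cdot,t)=L^{1-\nu}\phi_t$ at the integers $t\in\mathcal U$, and interpolate linearly in $u$. For small $\epsilon$ we have $h'\in\mathcal H$, and
$$h'(0,u)=2\epsilon L^{1-\nu}>\epsilon\quad\text{for every }u.$$

The solutions of $h'$ obey $z^1_{k+\nu}=\phi_{\lfloor k/\nu\rfloor}(z^1_k)$. Their outputs are thus $\nu$ interleaved orbits with freely chosen initial values, observed through independent noise. By Lemma 3 and (3), with probability at least $2^{-\nu}$, the model $h'$ remains consistent for $\exp(c\log^2(1/\epsilon))$ steps. At each of these steps $\Gamma_k>\epsilon$, which proves the bound after decreasing $c$. ∎
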